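# THE ORDER OF SUM-OF-SQUARES REPRESENTATIONS ON A GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least $t$ such that every polynomial of degree at most $d$, nonnegative on a grid of $\mathbb R^n$, agrees on the grid with a sum of squares of polynomials of degree at most $t$. The classical bound is the interpolation degree $r$. We prove that $t\le\lceil (r+d+E-1)/2\rceil$ on every grid, where $E$ is obtained from univariate linear programs and vanishes for the hypercube. On powers of a smoothly spaced set with many points, the smaller of these two bounds is exact up to $\varepsilon r$ whenever $d\ge\varepsilon r$. On the integer box $\{0,\dots,m\}^n$, where $r=nm$, we obtain $t=\min\{r,\ r/\sqrt2+d/2\}$ up to $\varepsilon r$, as soon as $m$ and $d/n$ exceed a constant depending only on $\varepsilon$.

*Key words and phrases.* Positive polynomials; discrete optimization; semidefinite programming; discrete Chebyshev polynomials.

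## 1. Introduction

This paper deals with the degree needed to certify, by a sum of squares, that a polynomial is nonnegative on a grid
$$\mathbb K:=A_1\times\cdots\times A_n,\qquad A_k\subset\mathbb R,\quad |A_k|=m_k+1\ge2 .$$
Put $r:=\sum_k m_k$. We write $\operatorname{ord}(\mathbb K,d)$ for the least $t$ such that every polynomial of degree at most $d$, nonnegative on $\mathbb K$, coincides on $\mathbb K$ with a sum of squares of polynomials of degree at most $t$. This number governs the order at which the semidefinite relaxations of $\min_{x\in\mathbb K}f(x)$ become exact.

Lasserre [9] gave the first degree bound, slightly larger than $r$ and independent of the grid points. He proposed the order of exactness as a measure of the hardness of the problem. Laurent [11] reduced the bound to $r$, and Hua and Qu [5] and Baldi, Krick and Mourrain [1] extended it to other finite varieties. On the hypercube, where $r=n$, about half of it suffices. This was proved by Fawzi, Saunderson and Parrilo [3] for quadratic forms. Sakaue, Takeda, Kim and Ito [13] then obtained $\lceil(n+d-1)/2\rceil$, which is sharp for odd $n$ and even $d<n$ (see [4, 10, 8]). These upper bounds use the group structure of the hypercube. For sides with more than two points, we know of no published bound below $r$; see also the recent account in [6].

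We attach to each side $A_k$ an integer $e(A_k)$, its *peak degree*, and show that on every grid
$$\operatorname{ord}(\mathbb K,d)\le\min\Big\{r,\ \Big\lceil\frac{r+d+E-1}{2}\Big\rceil\Big\},\qquad E:=\sum_k e(A_k).\tag{1.1}$$
There is no condition on the coefficients or the zeros of the polynomial. On the hypercube $E=0$, so we recover the bound of [13].

We then prove that (1.1) is exact up to $\varepsilon r$ when $\mathbb K=A^n$, the set $A$ is smoothly spaced with sufficiently many points, and $d\ge\varepsilon r$. For the box $\{0,\dots,m\}^n$ of bounded integer programming, we evaluate the peak degree asymptotically and find
$$\Big|\operatorname{ord}(\mathbb K,d)-\min\Big\{r,\ \frac r{\sqrt2}+\frac d2\Big\}\Big|\le\varepsilon r\qquad(m\ge C_\varepsilon,\ d\ge C_\varepsilon n).\tag{1.2}$$
The constant $C_\varepsilon$ does not depend on $n$, and the upper bound holds for every $d$. Thus long integer boxes follow neither the general bound $r$ nor the halving law of the hypercube. For $n=1$, quadratics already attain the constant $1/\sqrt2$. For quadratics with $n\ge2$, we only place the constant between $1/2$ and $1/\sqrt2$.

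To prove (1.1), we combine the Euler–Jacobi formula with a theorem of Saunderson, Chandrasekaran, Parrilo and Willsky [14] on incoherent subspaces. The closely related Cayley–Bacharach duality was used for rational certificates by Blekherman, Gouveia and Pfeiffer [2]. The lower bounds pass from one variable to many by a device of Sherstov [15]. The value $1/\sqrt2$ is suggested by Rakhmanov's zero distribution [12]: near the middle of $\{0,\dots,m\}$, the orthogonal polynomial of degree $m/\sqrt2$ has one zero for every two grid points. Our proofs do not use that result.

Section 2 fixes the notation. Section 3 contains the upper bound, Section 4 the lower bounds, and Section 5 the integer boxes. One approximation lemma is postponed to the Appendix.

## 2. Notation and definitions

Functions on a finite set carry the scalar product $\langle u,v\rangle=\sum_xu(x)v(x)$. Let $\mathcal P_t$ be the space of functions on $\mathbb K$ given by polynomials of degree at most $t$, with $\mathcal P_{-1}=\{0\}$. Let $\Pi_t$ be the orthogonal projector onto it. Put
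$$g_k(x_k):=\prod_{a\in A_k}(x_k-a),\qquad J(x):=\prod_kg_k'(x_k).$$

**2.1. Relaxations.** Suppose $\deg f\le d$, and $f=\sum_jq_j^2$ on $\mathbb K$ with $\deg q_j\le t$. Division by the $g_k$ gives
$$f=\sum_jq_j^2+\sum_kh_kg_k,\qquad\deg(h_kg_k)\le\max\{d,2t\}.$$
This is the representation of [9]. The sums of squares of elements of $\mathcal P_t$ form a closed cone. Hence, for $2t\ge d$, the sum-of-squares relaxation of order $t$ is exact for all objectives of degree at most $d$ if and only if $t\ge\operatorname{ord}(\mathbb K,d)$. Since $\mathcal P_r$ contains $\sqrt f$ for every $f\ge0$ on $\mathbb K$, we have $\operatorname{ord}(\mathbb K,d)\le r$.

**2.2. The Euler–Jacobi formula.** We shall use the classical identities
$$\sum_{x\in\mathbb K}\frac{p(x)}{J(x)}=0\quad(\deg p<r),\qquad \mathcal P_t^\perp=J^{-1}\mathcal P_{r-t-1}\quad(-1\le t\le r).\tag{2.1}$$
For a monomial $x^\alpha$ of degree less than $r$, some $\alpha_k<m_k$. The sum over $x_k$ is then a divided difference of order $m_k$, and so vanishes. The second identity follows by counting dimensions. Indeed, the monomials with all $\alpha_k\le m_k$ and $|\alpha|\le t$ form a basis of $\mathcal P_t$, and $\alpha\mapsto(m_k-\alpha_k)_k$ exchanges the degrees $j$ and $r-j$.

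**2.3. Peak degree.** Let $A\subset\mathbb R$ have $m+1$ points, and put $g(x):=\prod_{a\in A}(x-a)$ and $w:=1/|g'|$. A polynomial $u$ *peaks* at $y\in A$ if
$$u(y)=w(y)\quad\text{and}\quad|u|\le w\ \text{ on }A .$$
The *peak degree* $e(A)$ is the least $e\ge0$ such that, at every $y\in A$, some polynomial of degree at most $e$ peaks. It can be computed by linear programming. We always have $e(A)\le m$, and $e(A)=0$ when $|A|=2$.

**2.4. Discrete Chebyshev polynomials.** On $\{0,\dots,m\}$, let $b(x):=(x+1)(m-x)$ and
$$(Lu)(x):=b(x)\big(u(x)-u(x+1)\big)+b(x-1)\big(u(x)-u(x-1)\big).$$
As $b(-1)=b(m)=0$, the operator $L$ is symmetric, and $\langle u,Lu\rangle=\sum_xb(x)(u(x+1)-u(x))^2$. The polynomials
$$Q_j(x):=\sum_{i=0}^j\frac{(-j)_i(j+1)_i(-x)_i}{i!^2\,(-m)_i},\qquad 0\le j\le m,$$
have degree $j$, are orthogonal, and satisfy [7, §9.5]
$$LQ_j=j(j+1)Q_j,\qquad\|Q_j\|^2=\frac{(m+j+1)!\,(m-j)!}{(2j+1)\,m!^2}.\tag{2.2}$$

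## 3. Representation of polynomials on an arbitrary grid

We begin with [14, Theorem 4.2], including its boundary case, and give a short proof.

**Lemma 3.1.** *Let $X$ be a finite set and $V\subset\mathbb R^X$ a subspace. Suppose that $\psi(y)^2\le\frac12\|\psi\|^2$ for all $\psi\in V^\perp$ and $y\in X$. Then there are $v_j\in V$ with $\sum_jv_j^2=1$ on $X$.*

*Proof.* The orthogonal projector $P$ onto $V$ has $P_{yy}\ge1/2$. Put $B_{xy}:=P_{xy}^2/P_{yy}^2$ for $x\ne y$, and $B_{xx}:=0$. Then
$$\sum_yB_{xy}\le4(P_{xx}-P_{xx}^2)\le1 .$$
So $s\mapsto1-Bs$ maps $[0,1]^X$ into itself, and has a fixed point $s$ by Brouwer's theorem. The functions $v_y(x):=\sqrt{s_y}\,P_{xy}/P_{yy}$ belong to $V$, and $\sum_yv_y(x)^2=s_x+(Bs)_x=1$. □

**Theorem 3.2.** *The bound (1.1) holds for every grid $\mathbb K$ and every $d\ge0$.*

*Proof.* Let $t:=\lceil(r+d+E-1)/2\rceil$. We may assume $t<r$. Let $f\ge0$ on $\mathbb K$ have degree at most $d$, and put $X:=\{x\in\mathbb K:f(x)>0\}$ and
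$$V:=\big\{(q/\sqrt f)|_X:\ q\in\mathcal P_t,\ q=0\text{ on }\mathbb K\setminus X\big\}.$$
By (2.1), $V^\perp$ consists of the functions $\psi=\sqrt f\,p/J$ with $\deg p\le r-t-1$.

Fix $y\in X$. Let $u(x):=\prod_ku_k(x_k)$, where $u_k$ peaks at $y_k$ and $\deg u_k\le e(A_k)$. Then $|uJ|\le1$ on $\mathbb K$, with equality at $y$. Moreover,
$$\deg(fp^2u)\le d+2(r-t-1)+E\le r-1 .$$
Therefore (2.1) gives
$$0=\sum_{x\in\mathbb K}\frac{f(x)p(x)^2u(x)}{J(x)}=\sum_{x\in X}\psi(x)^2\,u(x)J(x),$$
so that $\psi(y)^2\le\sum_{x\ne y}\psi(x)^2$. Lemma 3.1 provides $q_j\in\mathcal P_t$ that vanish outside $X$ and satisfy $\sum_jq_j^2/f=1$ on $X$. Thus $f=\sum_jq_j^2$ on $\mathbb K$. □

## 4. Lower bounds

**4.1. Obstructions.** A *$(d,t,\eta)$-obstruction* on a grid consists of a polynomial $f$ of degree at most $d$ that is nonnegative on the grid, a function $\lambda\in\mathcal P_{t-1}^\perp$, and a grid point $y$, such that
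$$f(y)=\lambda(y)=1,\qquad\sum_{x\ne y}\sqrt{f(x)}\,|\lambda(x)|\le\eta .$$
If $\eta<1$, then $\operatorname{ord}(\mathbb K,d)\ge t$. Otherwise we could write $f=\|Q\|^2$ on the grid, with a vector $Q$ of polynomials of degree less than $t$. Then $Q(y)=-\sum_{x\ne y}\lambda(x)Q(x)$ would give $1\le\eta$. This is the classical balance condition [14, Theorem 3.4].

**Proposition 4.1.** *Let $|A|=m+1$ and $0<\varepsilon<1$. Suppose that $A$ has a $(d_0,t_0,\varepsilon/12)$-obstruction with $0\le t_0\le m$. Then, for all $n\ge1$ and $d\ge nd_0$, with $r=nm$,*
$$\operatorname{ord}(A^n,d)\ge(1-\varepsilon)\Big(\min\Big\{r,\ nt_0+\frac{d-nd_0}2\Big\}-2n\Big).$$

*Proof.* By (2.1), the given obstruction $(f,\lambda,y)$ has $\lambda=p/g'$ with $\deg p\le m-t_0$. Put
$$j:=\min\{m-t_0,\ \lfloor(d-nd_0)/(2n)\rfloor\}.$$
Since real polynomials split into factors of degree at most two, we can write $p=p_1p_2$ with $p_1(y)=1$, $\deg p_1\le j$ and $\deg p_2\le m-t_0-j+1$. Replace $(f,\lambda)$ by $(fp_1^2,\ p_2/g')$. This leaves $\sqrt f\,|\lambda|$ unchanged and yields a $(d_0+2j,\,t_1,\,\varepsilon/12)$-obstruction with $t_1:=t_0+j-1$. We may assume $t_1\ge1$.

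We next take products, with a correcting factor as in [15]. Let $s:=\lfloor\varepsilon n\rfloor$ and $D(x):=\#\{k:x_k\ne y\}$, and define
$$F(x):=\prod_kf(x_k),\qquad\Lambda(x):=\prod_k\lambda(x_k)\cdot\prod_{i=1}^s\Big(1-\frac{D(x)}i\Big).$$
Then $\deg F\le d$, and $F=\Lambda=1$ at $(y,\dots,y)$.

The last factor of $\Lambda$ is a sum of functions of at most $s$ coordinates each. A monomial of degree less than $(n-s)t_1$ has an exponent less than $t_1$ among any $n-s$ coordinates. So $\Lambda$ is orthogonal to every such monomial.

The same factor vanishes for $1\le D\le s$, and has modulus $\binom{D-1}s\le2^D$ for $D>s$. Using $\binom nD\le(3n/D)^D$, we get
$$\sum_{x\ne(y,\dots,y)}\sqrt{F(x)}\,|\Lambda(x)|\le\sum_{\varepsilon n<D\le n}\binom nD\Big(\frac\varepsilon6\Big)^D\le\sum_{D=1}^n2^{-D}<1 .$$
Hence $\operatorname{ord}(A^n,d)\ge(n-s)t_1$, which implies the claim. □

**Remark 4.2.** When $d\ge n$, no bound that ignores the position of the points can improve on $r$. Take $A=\{0,1,M,\dots,M^{m-1}\}$, $f(x)=x$, $y=1$ and $\lambda=g'(1)/g'$. Then $\sqrt f\,|\lambda|\sim M^{-j^2/2}$ at $M^j$ as $M\to\infty$. For large $M$, the plain product of $n$ copies is an $(n,r,\eta)$-obstruction with $\eta<1$. So $\operatorname{ord}(A^n,n)=r$.

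**4.2. Smoothly spaced grids.** Fix a $C^\infty$ bijection $\phi$ of $[0,1]$ with $\phi'>0$, and let $A^{(m)}:=\{\phi(j/m):0\le j\le m\}$. We show that the failure of a polynomial to peak produces an obstruction.

**Proposition 4.3.** *Let $0<\varepsilon<1/2$ and $\eta>0$. For all large $m$, the set $A^{(m)}$ has a $(d_0,t_0,\eta)$-obstruction with*
$$d_0\le\varepsilon m,\qquad \tfrac12\big(m+e(A^{(m)})\big)-\varepsilon m\le t_0\le m .$$

*Proof.* Write $A=A^{(m)}$ and $e=e(A)$. The gaps of $A$ lie in $[\gamma/m,\,1/(\gamma m)]$, where $\gamma>0$ depends only on $\phi$. We write $U\lesssim V$ if $U\le m^CV$ for large $m$, with $C$ independent of $m$. For $S\subset A$ and $x\in A$, put
$$\omega_S(x):=\prod_{a\in S\setminus\{x\}}|x-a| .$$

The divided difference $\Phi(s,s')$ of $\phi$ is smooth and positive on $[0,1]^2$. At $s=j/m$ we have
$$\log w(\phi(s))=m\log m-\log\Gamma(ms+1)-\log\Gamma(m-ms+1)-\sum_{i=0}^m\log\Phi(s,i/m)+\log\phi'(s).$$
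Thus $\log w$ is the restriction to $A$ of a smooth function $h$, and $|h''|=O(m)$ on each compact subinterval of $(0,1)$. The formula also shows that $w(\phi(1/m))/w(0)$ has order $m$. So $w$ is not constant, and $e\ge1$.

*Step 1: an extremal set of nodes.* Choose $y_0\in A$ at which no polynomial of degree less than $e$ peaks. Let $u$ maximize $u(y_0)$ subject to $\deg u<e$ and $|u|\le w$ on $A\setminus\{y_0\}$. Then $u(y_0)<w(y_0)$.

The dual linear program minimizes $\sum_{x\ne y_0}|c_x|w(x)$ over the formulas $v(y_0)=\sum_{x\ne y_0}c_xv(x)$ that are valid for $\deg v<e$. A basic optimal solution is supported on a set $X$ of at most $e$ nodes. No valid formula has fewer than $e$ nodes. Hence $c_x=\ell_x(y_0)$, where the $\ell_x$ are the Lagrange polynomials of $X$. By complementary slackness,
$$u(x)=\operatorname{sgn}(\ell_x(y_0))\,w(x),\qquad x\in X.$$
Let $G$ be the component of $\mathbb R\setminus X$ that contains $y_0$. The signs of the $\ell_x$ are constant on $G$. Therefore
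$$\sum_{x\in X}|\ell_x(y)|\,w(x)=u(y)\le w(y),\qquad y\in G\cap A.\tag{4.1}$$

Put $Z:=A\setminus X$ and $H:=w/\omega_X=w^2\omega_Z$. We claim that
$$H(x)\lesssim H(y),\qquad x\in A,\ y\in G\cap A.\tag{4.2}$$
For $x\in X$, (4.1) gives $H(x)\le|x-y|H(y)$. For $a\in Z\setminus\{y\}$, take a polynomial of degree at most $e$ that peaks at $a$. Its divided difference on the $e+2$ points $X\cup\{y,a\}$ vanishes, so
$$\frac{H(a)}{|a-y|}\le\frac{H(y)}{|a-y|}+\sum_{x\in X}\frac{H(x)}{|x-y|\,|x-a|}.$$
This proves (4.2).

*Step 2: a window with few nodes.* We construct a point $y\in G\cap A$, an interval $I\ni y$ containing at most $\varepsilon m-2$ points of $A$, and a polynomial $T$ of degree at most $\varepsilon m$ with $T(y)=1$, such that
$$T(x)^2/\omega_{X\cap I}(y)\le\exp(-c_0m),\qquad x\in A\setminus I.\tag{4.3}$$
Here $c_0>0$ does not depend on $m$. Let $k:=\lfloor\varepsilon m/2\rfloor$. Let $B_\tau$ be the Chebyshev polynomial of degree $k$ of the interval $[\tau,1]$, normalized by $B_\tau(0)=1$. Then $|B_\tau|\le2\exp(-2k\sqrt\tau)$ on $[\tau,1]$.

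Suppose first that $y_0\le\delta_1$. Take $y=y_0$, $I=[0,y+\delta_1]$ and $T(x)=B_{\delta_1}(x-y)$. The $i$th grid point on either side of $y$ is at distance at least $\gamma i/m$. Hence
$$-\log\omega_{X\cap I}(y)\le(4\delta_1m/\gamma)\big(1+\log(1/\delta_1)\big).$$
All requirements hold if $\delta_1$ is small enough in terms of $\varepsilon$ and $\gamma$. We fix such a $\delta_1$. The case $y_0\ge1-\delta_1$ is symmetric.

Now let $\delta_1<y_0<1-\delta_1$. We claim that some $y\in G\cap A$ satisfies
$$N(\rho):=\#\{x\in X:|x-y|\le\rho\}\le C_1m\rho^2+3,\qquad0<\rho\le\delta_1/5,\tag{4.4}$$
where $C_1$ depends only on $\phi$ and $\delta_1$. If $G$ contains an interval of length $\delta_1/2$ with endpoint $y_0$, take the grid point nearest to its midpoint. Then $N(\rho)=0$.

Otherwise $G=(x_-,x_+)\subset[\delta_1/2,\,1-\delta_1/2]$, and $u(x_\pm)=w(x_\pm)$. The polynomial $u$ changes sign between any two consecutive nodes on the same side of $G$. This accounts for $e-2$ zeros. As $\deg u<e$, all its zeros $z$ are real, and $u>0$ on $[x_-,x_+]$.

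The function $\log u-h$ vanishes at $x_\pm$ and is negative at $y_0$. At its minimum point $\xi\in G$,
$$\sum_z(\xi-z)^{-2}=-(\log u)''(\xi)\le-h''(\xi)\le C_2m .$$
So there are at most $C_2m\rho^2$ zeros, and at most $C_2m\rho^2+2$ nodes, within distance $\rho$ of $\xi$. A point $y\in G\cap A$ within $1/(\gamma m)$ of $\xi$ then satisfies (4.4).

Take $I=[y-\delta,y+\delta]$ with $\delta\le\delta_1/5$, and $T(x)=B_{\delta^2}((x-y)^2)$. By (4.4),
$$-\log\omega_{X\cap I}(y)=N(\delta)\log\frac1\delta+\int_{\gamma/m}^\delta N(\rho)\,\frac{d\rho}\rho\le C_1m\delta^2\Big(1+\log\frac1\delta\Big)+O(\log m).$$
Since $T^2\le4\exp(-4k\delta)$ on $A\setminus I$, a small fixed $\delta$ meets all requirements.

*Step 3: the obstruction.* Let $f$ be the product of the factors $(x-a)/(y-a)$ over $a\in(A\cap I)\setminus\{y\}$. On each side of $y$, repeat one factor if the number of factors on that side is odd. Then $f\ge0$ on $A$, $f(y)=1$, $\deg f\le\varepsilon m$, and $f$ vanishes on $(A\cap I)\setminus\{y\}$. On $A\setminus I$ we have $f(x)\lesssim\omega_{A\cap I}(x)/\omega_{A\cap I}(y)$.

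List $Z\setminus I$ in increasing order. Let $S'$ consist of the points in even positions and $S''$ of the others. Put
$$p(x):=\prod_{a\in S'}\frac{x-a}{y-a},\qquad\text{so that}\quad\deg p\le(m-e)/2 .$$
On either side of any $x\in A$, the distances to $S'$ and to $S''$ interlace and lie in $[\gamma/m,1]$. By telescoping, $\omega_{S'}(x)/\omega_{S''}(x)$ lies between $(\gamma/m)^2$ and $(m/\gamma)^2$. Hence $p(x)^2\lesssim\omega_{Z\setminus I}(x)/\omega_{Z\setminus I}(y)$.

Finally, let $\lambda:=g'(y)\,pT/g'$ and $t_0:=m-\deg(pT)$. Then $\lambda(y)=1$, $\lambda\in\mathcal P_{t_0-1}^\perp$ by (2.1), and $t_0$ is in the stated range. For $x\in A\setminus I$, (4.2) and (4.3) give
$$f(x)\lambda(x)^2\lesssim T(x)^2\,\frac{H(x)}{H(y)}\,\frac{\omega_{X\cap I}(x)}{\omega_{X\cap I}(y)}\lesssim\exp(-c_0m).$$
Thus $\sum_{x\ne y}\sqrt{f(x)}\,|\lambda(x)|\to0$ as $m\to\infty$. □

**Theorem 4.4.** *For every $\phi$ as above and every $\varepsilon>0$, there is $m_0$ with the following property. If $m\ge m_0$, $n\ge1$, $\mathbb K=(A^{(m)})^n$ and $d\ge\varepsilon r$, then*
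$$\Big|\operatorname{ord}(\mathbb K,d)-\min\Big\{r,\ \frac{r+d+E}2\Big\}\Big|\le\varepsilon r .$$

*Proof.* We may assume $\varepsilon<1$. The upper bound is Theorem 3.2. Apply Propositions 4.3 and 4.1 with $\varepsilon/4$ in place of $\varepsilon$, and with $\eta=\varepsilon/48$. They give
$$\operatorname{ord}(\mathbb K,d)\ge\min\{r,(r+d+E)/2\}-\tfrac58\varepsilon r-2n .$$
Since $n=r/m$, the result follows. □

## 5. Integer boxes

In this section $A=\{0,\dots,m\}$, so that $w(x)=1/(x!\,(m-x)!)$.

**5.1. The peak degree.** The following lemma is proved in the Appendix.

**Lemma 5.1.** *There is a polynomial $R$ of degree at most $(\sqrt2-1)m+O(\sqrt{m\log m})$ such that $R=w\cdot(1+O(m^{-6}))$ uniformly on $A$.*

For large $m$, a positive multiple of $R(x)\big(1-(x-y)^2/m^2\big)$ peaks at $y$. Therefore, with an absolute constant $C$,
$$e(A)\le(\sqrt2-1)m+C\sqrt{m\log(m+1)}\qquad(m\ge1).\tag{5.1}$$

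**5.2. Obstructions of bounded degree.** Fix $c\in[1/2,1/\sqrt2)$, and choose $\alpha\in(0,\pi/2)$ with $\sin(\alpha/2)>c$. Let $\mathcal S$ be the space of rapidly decreasing real sequences on $\mathbb Z$ whose Fourier series vanish on $[-\alpha,\alpha]$. Put $y:=\lfloor m/2\rfloor$. We use the variable $z=x-y$, and write $\lambda_m(x):=\lambda(x-y)$ for $x\in A$.

**Lemma 5.2.** *If $\lambda\in\mathcal S$, then $\|\Pi_{\lfloor cm\rfloor}\lambda_m\|=O(m^{-N})$ for every $N$.*

*Proof.* Extend $L$ to $\mathbb Z$ by the same formula. We have $b(x)=(m+1)^2/4-(z+\theta)^2$ with $\theta\in\{0,1/2\}$. Hence $L=(m+1)^2\Delta-L_1$, where $\Delta$ is the Fourier multiplier $\sin^2(\xi/2)$ and
$$(L_1u)(z)=(z+\theta)^2\big(u(z)-u(z+1)\big)+(z+\theta-1)^2\big(u(z)-u(z-1)\big).$$
The operator $L_1$ acts continuously on $\mathcal S$. So does $(\Delta-\kappa)^{-1}$, uniformly for $0\le\kappa\le c^2$, because $\sin^2(\xi/2)>c^2$ for $\alpha\le|\xi|\le\pi$.

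Let $j\le cm$, and put $\kappa:=j(j+1)/(m+1)^2\le c^2$. Let $u:=Q_j/\|Q_j\|$, extended by zero to $\mathbb Z$. As $b(-1)=b(m)=0$, we have $Lu=(m+1)^2\kappa u$ on all of $\mathbb Z$. By the symmetry of $L$,
$$\langle\lambda,u\rangle=(m+1)^{-2}\big\langle L_1(\Delta-\kappa)^{-1}\lambda,\ u\big\rangle .$$
Iterating $N$ times gives $\langle\lambda,u\rangle=O(m^{-2N})$, uniformly in $j$. Sum the squares over $j\le cm$. □

**Proposition 5.3.** *For every $\eta>0$ there is $d_0=d_0(c,\eta)$ such that, for all large $m$, the set $A$ has a $(d_0,\lfloor cm\rfloor+1,\eta)$-obstruction.*

*Proof.* Choose a real Schwartz function $\chi$ with $\chi(0)=1$, whose Fourier transform is supported in $|\xi|\le\pi/2-\alpha$. For $k\ge1$, put
$$W(z):=\frac{\sin(\pi z/2)}{\pi z/2}\prod_{j=1}^k\Big(1-\frac{z^2}{4j^2}\Big)^{-1},\qquad F(z):=\prod_{j=1}^{2k}\Big(1-\frac{z^2}{j^2}\Big).$$
The function $W$ is entire of exponential type $\pi/2$, and is square integrable on $\mathbb R$. By the Paley–Wiener theorem and Poisson summation,
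$$\lambda(z):=(-1)^z\chi(z)W(z)$$
belongs to $\mathcal S$. Also $\lambda(0)=F(0)=1$.

The polynomial $F$ is nonnegative on $\mathbb Z$ and vanishes at the integers with $0<|z|\le2k$. For integers with $|z|>2k$,
$$|W(z)|\sqrt{F(z)}\le\prod_{j=1}^k\frac{2j}{2j-1}\left(\frac{z^2-(2j-1)^2}{z^2-(2j)^2}\right)^{1/2}\le2k\left(\frac{z^2}{z^2-4k^2}\right)^{1/2}\le z^2 .$$
Fix $k$ so large that $\sum_{|z|>2k}z^2|\chi(z)|\le\eta/2$.

Now take $f(x):=F(x-y)$, of degree $d_0=4k$, and the function $\lambda_m-\Pi_{\lfloor cm\rfloor}\lambda_m$. Since $\sqrt f\le m^{2k}$ on $A$, Lemma 5.2 shows that the subtracted term changes the sum $\sum\sqrt f\,|\lambda_m|$ by $o(1)$. Dividing by the value at $y$, which is $1+o(1)$, gives the obstruction. □

**5.3. Main result.**

**Theorem 5.4.** (a) *There is an absolute constant $C$ such that, for every box $\mathbb K=\prod_k\{0,\dots,m_k\}$ and every $d\ge0$,*
$$\operatorname{ord}(\mathbb K,d)\le\frac r{\sqrt2}+\frac d2+C\sum_k\sqrt{m_k\log(m_k+1)} .$$

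(b) *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $n\ge1$, $m\ge C_\varepsilon$ and $d\ge C_\varepsilon n$, the box $\mathbb K=\{0,\dots,m\}^n$ satisfies*
$$\Big|\operatorname{ord}(\mathbb K,d)-\min\Big\{r,\ \frac r{\sqrt2}+\frac d2\Big\}\Big|\le\varepsilon r .$$

*Proof.* Part (a) follows from Theorem 3.2 and (5.1). Together with $\operatorname{ord}(\mathbb K,d)\le r$, it gives the upper bound in (b).

For the lower bound, assume $\varepsilon\le1/2$. Apply Proposition 5.3 with $c=1/\sqrt2-\varepsilon/4$ and $\eta=\varepsilon/48$, and then Proposition 4.1 with $\varepsilon/4$. For $d\ge nd_0$ and large $m$, we obtain
$$\operatorname{ord}(\mathbb K,d)\ge\min\Big\{r,\ \frac r{\sqrt2}+\frac d2\Big\}-\frac{\varepsilon r}2-n\Big(\frac{d_0}2+2\Big).$$
As $d_0$ depends only on $\varepsilon$, the last term is at most $\varepsilon r/2$ once $m$ is large. □

Proposition 5.3 and Theorem 3.2 also give $cm\le(m+d_0+e(A))/2$ for large $m$. With (5.1), this shows that $e(A)/m\to\sqrt2-1$.

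**5.4. Quadratic polynomials.** Let $r\ge2$ and $k=\lfloor r/2\rfloor$. On $\{0,1\}^r$, the quadratic $(\sum_ix_i-k)(\sum_ix_i-k-1)$ is not a sum of squares of polynomials of degree at most $k$ [2, Theorem 1.2]. Writing each integer variable as a sum of $m$ binary variables transfers this lower bound to the box. With Theorem 5.4(a), we get, uniformly in $n$,
$$\frac r2<\operatorname{ord}(\{0,\dots,m\}^n,2)\le\Big(\frac1{\sqrt2}+o(1)\Big)r\qquad(m\to\infty).$$
In one variable the upper bound is the right one.

**Proposition 5.5.** *For every fixed $d\ge2$, we have $\operatorname{ord}(\{0,\dots,m\},d)/m\to1/\sqrt2$.*

*Proof.* Keep the notation of §5.2, and let $f(z):=z(z-1)$. Suppose that, for infinitely many $m$, we have $f=\|V_m\|^2$ on $A-y$, where $V_m$ is a vector of polynomials of degree at most $cm$. By Lemma 5.2, $\sum_{z\in A-y}\lambda(z)V_m(z)\to0$ for every $\lambda\in\mathcal S$.

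Pass to a subsequence along which all scalar products $\langle V_m(z),V_m(z')\rangle$ converge. The limit kernel is the Gram kernel of vectors $V(z)$, $z\in\mathbb Z$, in a real Hilbert space. We have $\|V(z)\|^2=f(z)$. By dominated convergence, $\sum_z\lambda(z)V(z)=0$ for all $\lambda\in\mathcal S$.

Choose a real even Schwartz function $\zeta$ whose Fourier transform equals $1$ on $[-\alpha,\alpha]$ and has compact support in $(-\pi/2,\pi/2)$. Put
$$\sigma(s):=\Big\|\sum_z\zeta(s-z)V(z)\Big\|^2,\qquad s\in\mathbb R .$$
For integer $s$, the sequence $z\mapsto\mathbf 1_{z=s}-\zeta(s-z)$ belongs to $\mathcal S$. Hence $\sigma=f$ on $\mathbb Z$.

The function $\sigma-f$ has polynomial growth, and its Fourier transform has compact support in $(-\pi,\pi)$. Multiply it by a Schwartz function that is nonzero at $1/2$ and has sufficiently small Fourier support. The sampling theorem shows that the product vanishes identically. Thus $0\le\sigma(1/2)=f(1/2)=-1/4$, a contradiction. Since $c<1/\sqrt2$ was arbitrary, Theorem 5.4(a) completes the proof. □

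## 6. Conclusion

The order of exactness on a grid depends on the position of the points, and the peak degree bounds this dependence on every grid. For long, smoothly spaced sides and $d\ge\varepsilon r$, it determines the order asymptotically. On long integer boxes the order is asymptotic to $\min\{r,\,r/\sqrt2+d/2\}$ once $d/n$ is large.

We have not determined the sharp constant for quadratics in two or more variables. Nor have we treated a fixed side with $n\to\infty$, where (1.1) may give nothing beyond $r$. For instance, $e(\{0,1,2\})=2$.

## 7. Appendix

We prove Lemma 5.1. Let $m$ be large and $k:=\lceil6\sqrt{m\log m}\rceil$. On $A$, write $w=\beta/|\Omega|$, where
$$\Omega(x):=\prod_{j=0}^{m-1}\big(j+\tfrac12-x\big),\qquad\beta(x):=\frac{(1/2)_x\,(1/2)_{m-x}}{x!\,(m-x)!}.$$
The sign of $\Omega(x)$ on $A$ is $(-1)^x$. We approximate $\beta$ and $1/|\Omega|$ separately.

*The factor $\beta$.* Euler's beta integral gives
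$$\beta(x)=\int_0^1\binom mxs^x(1-s)^{m-x}\,\frac{ds}{\pi\sqrt{s(1-s)}} .$$
The binomial mean of $(-x)_i/(-m)_i$ is $s^i$. So the binomial mean of $Q_j$ is the Legendre polynomial $P_j(1-2s)$, and $|\langle\beta,Q_j\rangle|\le1$. By (2.2),
$$\|Q_j\|^{-2}\le\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le\exp\Big(-\frac{j^2}{2m}\Big).$$
Hence $\|\beta-\Pi_k\beta\|^2\le m^{-17}$. Since $(1/2)_x/x!\ge1/(2x+1)$, we have $\beta\ge(m+1)^{-2}$. Thus $R_2:=\Pi_k\beta$ has degree at most $k$ and equals $\beta\cdot(1+O(m^{-6}))$ on $A$.

*The factor $1/|\Omega|$.* We now work on the finer grid $\{0,\dots,M\}$ with $M=2m$ and variable $v$. The symbols $b$, $L$ and $\Pi_t$ refer to this grid. Put
$$\mu:=M^2/2+M,\qquad t:=\lceil M/\sqrt2\rceil+3k,\qquad\tau:=(t+1)(t+2).$$
Then $\tau\ge\mu+4kM$, and
$$b(v)+b(v-1)=2v(M-v)+M\le\mu.\tag{7.1}$$
All eigenvalues of $L$ on $\mathcal P_t^\perp$ are at least $\tau$.

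We first approximate $\mathrm i^v$, where $\mathrm i=\sqrt{-1}$. If $\psi$ is a complex polynomial of degree at most $D$, then $L(\mathrm i^v\psi)=\mathrm i^v\tilde\psi$, where
$$\begin{aligned}\tilde\psi(v)={}&\big(b(v)+b(v-1)\big)\psi(v)-\mathrm i\,(M-2v)\psi(v)\\&-\mathrm i\,b(v)\big(\psi(v+1)-\psi(v)\big)-\mathrm i\,b(v-1)\big(\psi(v)-\psi(v-1)\big).\end{aligned}$$
So $\deg\tilde\psi\le D+2$. We have $0\le b\le(M+1)^2/4$ on the grid, and $\sum_vb(v)|\psi(v+1)-\psi(v)|^2\le D(D+1)\|\psi\|^2$ by (2.2). Therefore each of the last two terms has norm at most $\frac12(M+1)(D+1)\|\psi\|$. With (7.1), this gives
$$\|\tilde\psi\|\le\big(\mu+(M+1)(D+2)\big)\|\psi\| .$$

Start from $\psi=1$ and iterate $k$ times. With $a:=\mu+3kM\le M^2$, we get $\|L^k\mathrm i^v\|\le a^k\sqrt{M+1}$. Since $\tau\ge a+kM$,
$$\|\mathrm i^v-\Pi_t\mathrm i^v\|\le(1+k/M)^{-k}\sqrt{M+1}\le\exp\Big(-\frac{k^2}{4m}\Big)\sqrt{M+1}=O(m^{-8}).$$
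Taking real parts yields $U_0\in\mathcal P_t$ with $\|U_0-\cos(\pi v/2)\|=O(m^{-8})$.

We next correct $U_0$ so that it vanishes at the odd points. If $h$ is supported on the odd points, then (7.1) gives
$$\langle h,Lh\rangle=\sum_v\big(b(v)+b(v-1)\big)h(v)^2\le\mu\|h\|^2 .$$
Hence $\|h-\Pi_th\|^2\le(\mu/\tau)\|h\|^2$, and $\langle h,\Pi_th\rangle\ge\|h\|^2/\tau$. So the symmetric operator $h\mapsto(\Pi_th)|_{\rm odd}$ has an inverse of norm at most $\tau=O(m^2)$.

The values of $U_0$ at the odd points have norm $O(m^{-8})$. There is thus $U_1\in\mathcal P_t$ that agrees with $U_0$ at these points and satisfies $\|U_1\|=O(m^{-6})$.

The polynomial $U:=U_0-U_1$ vanishes at the odd points, and $U(2x)=(-1)^x+O(m^{-6})$ for $x\in A$. Consequently $R_1(x):=U(2x)/\Omega(x)$ is a polynomial of degree at most $t-m$, and $R_1=(1+O(m^{-6}))/|\Omega|$ on $A$. The product $R:=R_1R_2$ has degree at most $(\sqrt2-1)m+4k+1$, and $R=w\cdot(1+O(m^{-6}))$ on $A$. □
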